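# A SHORT PROOF OF NONEMPTINESS AND BOUNDEDNESS OF SOLUTION SETS FOR PERTURBED GENERALIZED VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Liu, Fang and Hu on generalized vector variational inequalities whose mapping and constraint set are perturbed simultaneously. The space is reflexive, the barrier cone of the constraint set has nonempty interior, and the mapping is coercive and completely upper semi-continuous with nonempty compact convex values. The mapping is perturbed along an interior direction of the strong completely dual cone of the recession cone. We show that every positive multiple of this direction makes the coercivity condition strict outside one fixed ball. This bounds the solutions uniformly, and one application of the Kakutani–Fan–Glicksberg theorem produces a solution. In finite dimensions, under a strict coercivity condition, the same existence lemma handles small continuous nonlinear perturbations.

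**Key words:** *perturbed generalized vector variational inequalities, uniform boundedness of solution sets, coercivity conditions, barrier cone*

**Mathematics Subject Classification:** *49J40; 47H10*

## 1 Introduction

Throughout, $X$ is a real reflexive Banach space and $K\subseteq X$ is nonempty, closed and convex. The real Banach space $Y\neq\{0\}$ is ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\neq\emptyset$, and $L(X,Y)$ is the space of bounded linear operators with the operator norm. A mapping $F:K\to2^{L(X,Y)}$ defines the generalized vector variational inequality

$GVVI(F,K)$: find $x\in K$ and $\xi\in F(x)$ such that
$$\langle \xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$

We write $SOL_{GVVI}(F,K)$ for the set of such $x$. The single-valued problem goes back to Giannessi [8], and the case $Y=\mathbb R$, $C=\mathbb R_+$ is the scalar generalized variational inequality.

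Li and He [13] proved solvability of perturbed scalar problems in finite dimensions, assuming coercivity but no monotonicity. Wang [18] obtained nonempty bounded solution sets in reflexive spaces, Tang and Li [17] treated mixed problems, and Luo [15] also perturbed the constraint set. These summaries follow [14]. For other perturbation results, on vector equilibrium problems, see [12, 19].

Liu, Fang and Hu [14] extended this theory to the vector case. Their principal result, [14, Theorem 4.3], replaces $F$ by $F-\varepsilon p$ and enlarges $K$ by a ball of radius $\alpha$. Under the assumptions recalled in Corollary 3.4 below, it says that for small $\varepsilon,\alpha>0$ the solution set is nonempty and lies in the ball of radius $1/\varepsilon$. Their proof, the only one known to us, truncates the problem at radius $1/\varepsilon$ and follows the truncated solutions as $\varepsilon\to0$. Existence and boundedness each need an asymptotic argument.

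Neither $\varepsilon$ nor $F$ needs to enter the asymptotic argument. If $x$ is a sufficiently distant feasible point and $y$ lies in a fixed ball, then $\langle p,x-y\rangle\in-\operatorname{int}C$, and this inclusion survives multiplication by any $\varepsilon>0$. One radius therefore serves all the perturbed problems, for existence as well as for boundedness. Under the same assumptions we obtain a bound independent of $\varepsilon$ and $\alpha$, with no upper restriction on $\varepsilon$.

Section 2 fixes the notation and states the textbook facts that we use. Section 3 contains the whole proof of the main theorem. Section 4 derives the finite dimensional results of [14] from the same existence lemma. No result of [14] is used.

## 2 Preliminaries

Let $\bar{\mathbf B}_r$ be the closed ball of radius $r\ge0$ about the origin. For a closed convex set $D\subseteq X$, put
$$D_r=D\cap\bar{\mathbf B}_r,\qquad D^r=D+\bar{\mathbf B}_r.$$
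By reflexivity, $D_r$ is weakly compact and $D^r$ is weakly closed. Both are convex, and $D^0=D$.

The open convex set $\operatorname{int}C$ is invariant under positive scaling and satisfies $\operatorname{int}C+C\subseteq\operatorname{int}C$. It does not contain $0$, because $C$ is pointed. By separation we may fix $\lambda\in Y^*$ with $\lambda>0$ on $\operatorname{int}C$.

**Definition 2.1** (See [14]). The recession cone and the barrier cone of $K$ are
$$K_\infty=\{d\in X\mid t_nx_n\rightharpoonup d\text{ for some }t_n\downarrow0,\ x_n\in K\},$$
$$barr(K)=\{g\in X^*\mid \sup_{x\in K}g(x)<+\infty\},$$
where $\rightharpoonup$ denotes weak convergence. Let $L_c(X,Y)\subseteq L(X,Y)$ consist of the operators that send weakly convergent sequences to norm convergent ones. The strong completely dual cone of $K_\infty$ is
$$(K_\infty)^S_{C_c}=\{v\in L_c(X,Y)\mid\langle v,d\rangle\in-C,\ \forall d\in K_\infty\}.$$
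Its interior is taken in $L_c(X,Y)$.

**Definition 2.2.** A mapping $F:D\to2^{L(X,Y)}$ is *completely upper semi-continuous* if it is upper semi-continuous from the weak topology of $D$ to the norm topology. We call $F$ *admissible* if, in addition, its values are nonempty, compact and convex.

**Lemma 2.3** (See [2, Chapters 5 and 17]). *Let $H$ be an upper semi-continuous mapping with nonempty compact values from a compact Hausdorff space $S$ into a Banach space. Then the graph of $H$ and the closed convex hull of $H(S)$ are compact.*

**Lemma 2.4** (Kakutani–Fan–Glicksberg; see [6, 9]). *Let $S$ be a nonempty compact convex subset of a Hausdorff locally convex space. If $T:S\to2^S$ has a closed graph and nonempty convex values, then $s\in T(s)$ for some $s\in S$.*

## 3 Results for GVVI(F, K) with K Enlarged and F Perturbed along a Direction

We first prove an existence lemma whose hypothesis concerns a single sphere. We then prove a lemma on the direction $p$, which supplies that sphere.

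**Lemma 3.1.** *Let $D\subseteq X$ be closed and convex, let $R>0$ with $D_R\neq\emptyset$, and let $G:D_R\to2^{L(X,Y)}$ be admissible. Suppose that whenever $x\in D$, $\|x\|=R$ and $\xi\in G(x)$, some $y\in D_R$ satisfies $\langle\xi,y-x\rangle\in-\operatorname{int}C$. Then there are $x\in D$ with $\|x\|<R$ and $\xi\in G(x)$ such that*
$$\langle\xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in D.$$

*Proof.* Give $D_R$ the weak topology and $X^*$ the norm topology. The mapping $H(x)=\{\lambda\circ\xi\mid\xi\in G(x)\}$ is upper semi-continuous with nonempty compact convex values in $X^*$. By Lemma 2.3, its graph is closed and the closed convex hull $Q$ of $H(D_R)$ is compact.

For $u\in Q$, let
$$A(u)=\{z\in D_R\mid u(y)\ge u(z),\ \forall y\in D_R\}.$$
This set is convex, and it is nonempty because $D_R$ is weakly compact. The graph of $A$ is closed, since the estimate
$$|u(z)-u_0(z_0)|\le R\|u-u_0\|+|u_0(z-z_0)|$$
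shows that $(u,z)\mapsto u(z)$ is continuous on $Q\times D_R$.

Lemma 2.4 therefore gives a fixed point of $(x,u)\mapsto A(u)\times H(x)$ on $D_R\times Q$. That is, there are $x\in D_R$ and $\xi\in G(x)$ with $\lambda(\langle\xi,y-x\rangle)\ge0$ for all $y\in D_R$. Hence
$$\langle\xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in D_R.\tag{3.1}$$
The hypothesis now forces $\|x\|<R$. So for any $y\in D$, the point $x+t(y-x)$ lies in $D_R$ for small $t>0$. Insert it in (3.1) and divide by $t$. □

**Lemma 3.2.** *Let $\operatorname{int}barr(K)\neq\emptyset$, $p\in\operatorname{int}(K_\infty)^S_{C_c}$ and $\rho\ge0$. There is $R_0>0$ such that $\langle p,z\rangle\in-\operatorname{int}C$ for every $z\in K^\rho$ with $\|z\|\ge R_0$.*

*Proof.* The closed sets $\{g\in X^*\mid g\le k\text{ on }K\}$, $k\in\mathbb N$, cover $barr(K)$. By Baire's theorem, one of them contains a closed ball, say with center $g_0$ and radius $a>0$. Taking the supremum over this ball gives $g_0(x)+a\|x\|\le k$ on $K$. With $f=g_0/a$ and $b=k/a$, this reads
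$$f(x)+\|x\|\le b,\quad\forall x\in K.\tag{3.2}$$

Suppose that $z_n\in K^\rho$, $\|z_n\|\uparrow+\infty$ and $\langle p,z_n\rangle\notin-\operatorname{int}C$. Put $t_n=1/\|z_n\|$ and pass to a subsequence with $t_nz_n\rightharpoonup d$. Choose $x_n\in K$ with $\|x_n-z_n\|\le\rho$. Then $t_nx_n\rightharpoonup d$ and $\|t_nx_n\|\to1$. Thus $d\in K_\infty$, and (3.2) at $x_n$, multiplied by $t_n$, gives $f(d)\le-1$ in the limit.

Fix $e\in\operatorname{int}C$. The operator $f(\cdot)e$ belongs to $L_c(X,Y)$, so $p-sf(\cdot)e\in(K_\infty)^S_{C_c}$ for some $s>0$. Evaluation at $d$ yields
$$\langle p,d\rangle\in sf(d)e-C\subseteq-\operatorname{int}C.$$
Since $p\in L_c(X,Y)$, the vectors $t_n\langle p,z_n\rangle$ converge to $\langle p,d\rangle$ in norm. They eventually lie in $-\operatorname{int}C$, contrary to the choice of $z_n$. □

**Theorem 3.3.** *Let $\operatorname{int}barr(K)\neq\emptyset$, $p\in\operatorname{int}(K_\infty)^S_{C_c}$, $r>0$ and $\delta\ge0$. Let $F:K^\delta\to2^{L(X,Y)}$ be admissible. Suppose that for each $x\in K^\delta\setminus K_r$ there is $y_x\in K_r$ with*
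$$\langle\xi,y_x-x\rangle\in-C,\quad\forall\xi\in F(x).\tag{3.3}$$
*Then there is $R>r$, depending only on $K,C,p,r$ and $\delta$, such that*
$$\emptyset\neq SOL_{GVVI}(F-\varepsilon p,K^\alpha)\subseteq\bar{\mathbf B}_R,\quad\forall\varepsilon>0,\ \forall\alpha\in[0,\delta].$$

*Proof.* Take $R_0$ from Lemma 3.2 with $\rho=\delta+r$, and set $R=R_0+r$. Let $x\in K^\alpha$ with $\|x\|\ge R$. Then $x-y_x\in K^{\delta+r}$ and $\|x-y_x\|\ge R_0$. So for every $\xi\in F(x)$,
$$\langle\xi-\varepsilon p,y_x-x\rangle=\langle\xi,y_x-x\rangle+\varepsilon\langle p,x-y_x\rangle\in-C-\operatorname{int}C\subseteq-\operatorname{int}C.\tag{3.4}$$
Since $y_x\in K^\alpha$, such an $x$ is not a solution. This proves the inclusion.

The hypothesis on $F$ implies $K_r\neq\emptyset$, and $K_r\subseteq(K^\alpha)_R$. Hence (3.4) is also the hypothesis of Lemma 3.1 for $D=K^\alpha$ and $G=F-\varepsilon p$, and a solution exists. □

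The main theorem of [14] follows at once.

**Corollary 3.4** ([14, Theorem 4.3]). *Let $\operatorname{int}barr(K)\neq\emptyset$ and $\bar\delta>0$, and let $F:K^{\bar\delta}\to2^{L_c(X,Y)}$ be admissible. Suppose that there are $r>0$ and $\delta_0\in(0,\bar\delta)$ such that every $x\in K^{\delta_0}\setminus K_r$ admits $y_x\in K_r$ satisfying (3.3). Then for each $p\in\operatorname{int}(K_\infty)^S_{C_c}$ there is $m>\max\{r,1/\delta_0\}$ such that, for all $\varepsilon,\alpha\in(0,1/m)$,*

(i) $SOL_{GVVI}(F-\varepsilon p,K^\alpha)\neq\emptyset$;

(ii) $SOL_{GVVI}(F-\varepsilon p,K^\alpha)\subseteq\bar{\mathbf B}_{1/\varepsilon}$.

*Proof.* Apply Theorem 3.3 with $\delta=\delta_0$ and take any $m>\max\{R,1/\delta_0\}$. Then $\alpha<\delta_0$ and $R<1/\varepsilon$. □

**Remark 3.5.** Theorem 3.3 with $\delta=0$ and any $m>R$ gives [14, Theorem 3.10], where only $F$ is perturbed. Lemma 3.1 with $R>\sup_{x\in D}\|x\|$ gives the existence result on bounded sets, [14, Theorem 3.3].

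**Remark 3.6.** The ingredients of the two lemmas have earlier sources.

- Existence for upper semi-continuous mappings on compact convex sets is classical; see Browder [3]. Taking a fixed point of a product such as $A(u)\times H(x)$ goes back at least to Debreu [5]; for variational inequalities see Saigal [16] and Chan and Pang [4].
- The passage from an interior solution of a truncated problem to a global solution is in the tradition of Hartman and Stampacchia [10]. This step, linear scalarization and normalized unbounded sequences all appear in [14].
- Inequality (3.2) expresses that $K$ is well-positioned in the sense of Adly, Ernst and Théra [1]. The facts $d\neq0$ and $\langle p,d\rangle\in-\operatorname{int}C$, proved directly above, correspond to lemmas of He [11] and of Fang and Huang [7].

What we add to [14] is the formulation of Lemma 3.2 as a statement about $K$ and $p$ alone, and the use of the single inclusion (3.4) for both conclusions.

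## 4 Results for GVVI(F, K) with K Enlarged and F Perturbed by a Nonlinear Mapping

In this section $X$ is finite dimensional, so its weak and norm topologies agree. We check that a strict coercivity condition yields the hypothesis of Lemma 3.1 for all small perturbations.

**Theorem 4.1.** *Let $\dim X<\infty$, $r>0$ and $\delta\ge0$, and let $F:K^\delta\to2^{L(X,Y)}$ be admissible. Suppose that each $x\in K\setminus K_r$ admits $y_x\in K$ with $\|y_x\|<\|x\|$ and*
$$\langle\xi,y_x-x\rangle\in-\operatorname{int}C,\quad\forall\xi\in F(x).\tag{4.1}$$
*Then for each $m>r$ there is $\eta>0$ with the following property. If $0\le\alpha\le\min\{\eta,\delta\}$ and $q:(K^\alpha)_m\to L(X,Y)$ is continuous with $\sup_x\|q(x)\|\le\eta$, then $GVVI(F+q,K^\alpha)$ has a solution of norm less than $m$.*

Only the value of $q$ at a point is needed to decide whether that point is a solution, so $q$ need not be defined outside $(K^\alpha)_m$.

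*Proof.* A point of least norm in $K$ must lie in $K_r$, so $K_m\neq\emptyset$. The mapping $F+q$ is admissible on $(K^\alpha)_m$. It suffices to show that, for some $\eta>0$, the hypothesis of Lemma 3.1 always holds with $D=K^\alpha$, $G=F+q$ and $R=m$.

If it fails for each $\eta=1/n$, there are $x_n\in K^\delta$, $\xi_n\in F(x_n)$ and $v_n\in L(X,Y)$ such that $\|x_n\|=m$, $\operatorname{dist}(x_n,K)\le1/n$, $\|v_n\|\le1/n$ and
$$\langle\xi_n+v_n,y-x_n\rangle\notin-\operatorname{int}C,\quad\forall y\in K_m.$$
By Lemma 2.3 on $(K^\delta)_m$, a subsequence of $(x_n,\xi_n)$ converges to some $(x,\xi)$ with $\xi\in F(x)$. Here $x\in K$ and $\|x\|=m>r$. Take $y=y_x\in K_m$ and pass to the limit. This gives $\langle\xi,y_x-x\rangle\notin-\operatorname{int}C$, contradicting (4.1). □

**Remark 4.2.** The case $\delta=0$ is [14, Theorem 3.4]. The case $\delta>0$ gives [14, Theorem 4.1], with the parameters there chosen as $\varepsilon=\eta$ and $\delta_0=\min\{\eta,\delta/2\}$.

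For the latter theorem we read the perturbations as continuous and $L(X,Y)$-valued, as they are in [14, Section 3]. Continuity is not stated in [14, Section 4], but the proof there uses it, and it cannot be omitted. Indeed, let $X=Y=K=\mathbb R$, $C=\mathbb R_+$ and $F(x)=\{x\}$, so that (4.1) holds with $y_x=0$. Put $q(x)=\eta$ for $x\ge0$ and $q(x)=-\eta$ for $x<0$. Then $x+q(x)$ never vanishes, and the perturbed problem has no solution.

## 5 Conclusion

The main theorem of [14] follows from one fixed point argument and one sequence argument, the latter involving neither $F$ nor $\varepsilon$. The proof needs no minimax theorem, no auxiliary results on dual or barrier cones, no case distinction on truncated solutions, and no limit in the perturbation parameters. Under the assumptions of [14, Theorem 4.3], it also replaces the radius $1/\varepsilon$ by one radius valid for all $\varepsilon>0$ and all enlargements $\alpha\in[0,\delta_0]$.
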